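# The Information in Partitioned Cross-Validation Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partitioned cross-validation reduces n observations to the score curves of subsamples of size N. We ask how accurately any function of these curves can estimate the MISE optimal bandwidth. The minimax rate is found for every N ≥ 2, over densities with Sobolev smoothness s > 9/4, bounded sixth central moment, and third central moment at least δ in absolute value. Here δ ∈ [0, 1/2] is fixed, or may vary with n if s ≤ 17/4. For s = 4 and δ = 0, the full sample rate is lost whenever the number of subsamples diverges. For s = 4 and fixed δ > 0, it is retained exactly when N is at least of order $n^{4/17}$. One extra bit from each subsample removes the difference between the two cases.

AMS Subject Classification: primary 62G07, secondary 62C20

Key words and phrases: bandwidth, minimax rate, partitioned cross-validation, quadratic functional, skewness.

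## 1. INTRODUCTION

Marron (1987) proposed choosing the bandwidth of a kernel density estimator by averaging the cross-validation scores of disjoint subsamples, minimizing the average, and rescaling. He found this more accurate than ordinary cross-validation, but less accurate than a plug-in rule. His tentative explanation was that partitioning destroys information, since observations in different subsamples are never compared.

This explanation concerns the scores themselves, whatever is done with them afterwards. It can therefore be tested by asking how well the best possible function of the scores performs. Later work has studied particular ways of combining subsamples, and this question does not appear to have been raised.

The answer depends on the skewness of the density. A score curve retains everything about its subsample except its location and its orientation, left or right. Location can be restored approximately by centering. When the density is skewed, orientation can be restored as well, and then different subsamples can be compared after all. Near a symmetric density this fails, and no selector has a better worst case rate than one built from pairs within subsamples.

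Section 2 describes a selector which realigns the subsamples. Section 3 gives the minimax rate, under the smoothness and moment conditions stated there. A single equation accounts for the loss of location and the loss of orientation. Section 4 relates the result to other selectors and to earlier work. Proofs are in the Appendix.

## 2. THE METHOD

Let $X_1,\dots,X_n$ be independent with density $f$ and characteristic function $\varphi$. Let $h_{MISE}$ be any minimizer over $h>0$ of the mean integrated squared error of
$$\hat f_h(x)=n^{-1}\sum_i K_h(x-X_i),\qquad K_h(\cdot)=K(\cdot/h)/h .$$
Write $R=\int K^2$ and $\mu=\int x^2K$. Suppose $n=mN$ with $N\ge2$, and split the indices, independently of the data, into sets $S_1,\dots,S_m$ of size $N$. The least squares cross-validation score of subsample $j$ is

$$(2.1)\qquad CV_j(h)=\frac{R}{Nh}+\frac1{N(N-1)}\sum_{i\ne l\in S_j}A_h(X_i-X_l),\qquad A=(1-N^{-1})K*K-2K .$$

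Marron's bandwidth is $m^{-1/5}$ times the minimizer of $CV^*=m^{-1}\sum_jCV_j$.

Call a statistic *invariant* if it is unchanged when any one subsample is shifted or reflected. For symmetric $K$ the scores are invariant. Theorem 1 below gives a converse: an invariant statistic which ignores the labelling of the data is a function of $CV^*$. So it is enough to construct an invariant selector.

The main task is to estimate $\theta=\int(f'')^2$. Put
$$\theta_p(x,y)=\pi^{-1}\int_x^y t^{2p}|\varphi(t)|^2dt,$$
so that $\theta=\theta_2(0,\infty)$. Pairs within subsamples give an unbiased invariant estimate of $\theta_p(0,y)$,

$$(2.2)\qquad \hat\theta_p(y)=\frac1{\pi n(N-1)}\sum_j\sum_{i\ne l\in S_j}\int_0^y t^{2p}\cos t(X_i-X_l)\,dt .$$

To use pairs from different subsamples, let $M=\lfloor N/13\rfloor$. (This step will only be needed for large $N$.) From disjoint parts of subsample $j$ compute:

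- three means $Y_j,Y_j',Y_j''$, each of $M$ observations;
- three skewness statistics $T_j,T_j',T_j''$, each equal to $M^{-1/2}$ times the sum of $\frac32\sum_{i=1}^3(x_i-\bar x)^3$ over $M$ disjoint triples $(x_1,x_2,x_3)$ of observations;
- the function $\Phi_j(t)=M^{-1}\sum\exp\{\mathrm it(X_i-Y_j)\}$, summed over $M$ further observations.

Define
$$U(t)=\frac1{m(m-1)}\sum_{j\ne l}\mathrm{Re}\,\Phi_j(t)\,\mathrm{Re}\,\Phi_l(t),\qquad V(t)=\frac1{m(m-1)}\sum_{j\ne l}T_jT_l\,\mathrm{Im}\,\Phi_j(t)\,\mathrm{Im}\,\Phi_l(t),$$
$$\hat w(t)=m^{-1}\sum_j\cos t(Y_j'-Y_j''),\qquad \hat\Lambda=m^{-1}\sum_jT_j'T_j'' .$$
A reflection conjugates $\Phi_j$ and changes the signs of the skewness statistics, so all four quantities are invariant. With $\lambda=ET_1=M^{1/2}E(X-EX)^3$ and $w(t)=|\varphi(t/M)|^{2M}$, independence gives

$$(2.3)\qquad EU(t)+\lambda^{-2}EV(t)=w(t)|\varphi(t)|^2,\qquad E\hat w(t)=w(t),\qquad E\hat\Lambda=\lambda^2 .$$

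This suggests estimating the contribution $\theta_2(\ell,k')$ of a band of higher frequencies by

$$(2.4)\qquad \pi^{-1}\int_\ell^{k'}t^4\,\frac{U(t)+V(t)/\hat\Lambda}{\max\{\hat w(t),w_0(t)\}}\,dt,$$

where $w_0$ is a known lower bound for $w$. The sum of $\hat\theta_2(\ell)$ and (2.4) is then inserted in a two term approximation to the equation for $h_{MISE}$. Cutoffs and truncations are specified in the Appendix.

## 3. ANALYSIS

The assumptions are:

(1) $K$ is a continuous symmetric probability density with compact support.

(2) $f$ belongs to the class $\mathcal F(\delta)$ of densities with
$$\int(1+t^2)^s|\varphi(t)|^2dt\le B,\qquad E(X-EX)^6\le B,\qquad |E(X-EX)^3|\ge\delta .$$
Here $s>9/4$ and $B$ are fixed, $B$ exceeds a constant depending only on $s$, and $0\le\delta\le1/2$.

Taking $\delta=0$ places no restriction on skewness. The first result identifies what the scores retain.

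**Theorem 1:** Under (1), with probability one, the curve $CV^*(h)$, $h>0$, determines the unordered collection of subsamples, each as a set of points up to its own shift and reflection.

Define the minimax relative error
$$\mathcal R(\delta)=\inf_{\hat h}\ \sup_{f\in\mathcal F(\delta)}\big\{E(\hat h/h_{MISE}-1)^2\big\}^{1/2},$$
where $\hat h$ ranges over all measurable functions of the curves $CV_1,\dots,CV_m$. Put $\rho^2=\min(1,N\delta^2)$. Let $k$ be the unique positive solution of

$$(3.1)\qquad k^{4s+1}=nN+n^2\rho^4e^{-k^2/N},$$

and let

$$(3.2)\qquad r=n^{-1/2}+k^{4-2s}.$$

**Theorem 2:** Assume (1) and (2). There are positive constants $c,C$, depending only on $s,B,K$, such that for all large $n$, all factorizations $n=mN$ with $N\ge2$, and all $\delta\in[0,1/2]$:

(a) $\mathcal R(\delta)\ge cr$;

(b) if $s\le17/4$, then $\mathcal R(\delta)\le Cr$.

For fixed $\delta$, the bound in (b) holds for every $s>9/4$, with $C$ allowed to depend on $\delta$. The upper bounds are attained by functions of $CV^*$ alone.

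The right side of (3.1) can be read as the effective number of pairs at frequency $k$. There are about $nN$ pairs within subsamples. The remaining pairs are discounted by $\rho^4$ for uncertain orientation, and by $e^{-k^2/N}$ for uncertain location.

The first discount can be bought back cheaply. Suppose each subsample reports the sign of its third central sample moment along with its score. By Theorem 1, applied with $m=1$, this amounts to reporting its set of residuals from its own mean.

**Theorem 3:** Assume (1) and (2). Among functions of the scores and these $m$ bits, the minimax relative error is of exact order $r$, computed with $\rho=1$. This holds for every $s>9/4$, uniformly in $N$ and $\delta$.

Theorem 3 can also be read as the minimax rate based on residuals when $m$ samples share an error density but have different unknown locations.

The benchmark is the rate of the best unrestricted selector,

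$$(3.3)\qquad n^{-1/2}+n^{-4(s-2)/(4s+1)} .$$

This rate is classical; see Bickel and Ritov (1988) and Hall and Marron (1991). It is checked for the present class at the end of the Appendix.

For $\delta=0$, equation (3.1) gives $k=(nN)^{1/(4s+1)}$. For fixed $\delta>0$ and $N\asymp n^\alpha$, comparison of the two sides of (3.1) gives three regimes:
$$k\asymp\begin{cases}(nN)^{1/(4s+1)}, & 0\le\alpha<2/(4s-1),\\ (N\log n)^{1/2}, & 2/(4s-1)\le\alpha<4/(4s+1),\\ n^{2/(4s+1)}, & 4/(4s+1)\le\alpha\le1 .\end{cases}$$
The same comparison shows exactly when partitioning costs nothing in rate. The scores attain (3.3) if and only if $N$ is at least of the following order.

| | $\delta=0$ | fixed $\delta>0$, or one extra bit |
|---|---|---|
| $9/4<s\le17/4$ | $n$ | $n^{4/(4s+1)}$ |
| $s>17/4$ | $n^{9/(4s-8)}$ | $n^{1/(2s-4)}/\log n$ |

## 4. COMPARISON WITH OTHER METHODS

Marron assumed four derivatives and arrived at $m\asymp n^{3/8}$, with relative error $n^{-1/4}$ against $n^{-4/13}$ for his plug-in competitor. For $s=4$ and this same partition, Theorem 2 gives
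$$\mathcal R(\delta)\asymp\begin{cases}n^{-13/34}, & \delta\le n^{-13/32},\\ n^{-13/17}\delta^{-16/17}, & n^{-13/32}\le\delta\le n^{-5/16},\\ n^{-8/17}, & \delta\ge n^{-5/16}.\end{cases}$$
The last rate is that of the full sample. So the loss of information he suspected is real in the worst case, but a skewness of order $n^{-5/16}$ removes it. It does not account for the gap he found, because $n^{-13/34}$ is already smaller than $n^{-4/13}$.

Hall and Robinson (2009), Bhattacharya and Hart (2016) and Barreiro-Ures et al. (2021) study bagged and partitioned versions of cross-validation. Bhattacharya and Hart, for example, argue for the rate $n^{-1/6}$ for an average of subsample minimizers, and $n^{-2/11}$ when many partitions are used. These are results about specified rules at a fixed density. Theorem 2 bounds every rule based on the scores of one partition.

The closest lower bound known to us is that of Vuursteen et al. (2023), for combining real valued test statistics in the many normal means model. They show that statistics without directional information lose a factor $m^{1/2}$ in squared separation. This corresponds to replacing $n^2$ by $nN$ in (3.1). Here each subsample is retained whole, apart from one location and one sign, and both can be partly recovered. The second term of (3.1) measures that recovery.

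Several ingredients come from earlier work. Theorem 1 is an elementary instance of reconstruction from unlabelled distances; see Boutin and Kemper (2004) and Connelly, Gortler and Theran (2020). The Fourier cutoff follows Chiu (1991), and the two term plug-in equation follows Hall et al. (1991). Random shifts were treated as a deconvolution problem by Bigot and Gadat (2010) and Bigot et al. (2013), and quadratic functionals under deconvolution by Butucea (2007). Hart and Cañette (2011) estimate an error distribution from many small groups with unknown locations. Third order invariants are central to multi-reference alignment (Perry et al. 2019). Random sign perturbations, as in Bickel and Ritov (1988), are the usual route to lower bounds for quadratic functionals. The additional step needed here is the identity (A.12) for likelihood ratios of residuals, which produces the exponential factor in (3.1).

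Three limitations should be noted. The selector uses $s$, $B$ and $\delta$, and adaptation is not studied. For $s>17/4$ and $\delta$ tending to zero with $n$, Theorem 2 gives only a lower bound. Finally, the reconstruction in Theorem 1 needs exact values of the score, so in practice (2.2) and (2.4) would be computed directly from the subsamples.

## APPENDIX

Throughout, $n$ is large and $c,C$ denote positive constants, uniform as in the theorems.

**Proof of Theorem 1:** With probability one the $X_i$ are linearly independent over the rationals. In particular, the distances within subsamples are positive and distinct. By (2.1), $CV^*$ determines the function $y\mapsto\sum_dA(dy)$, $y>0$, where $d$ runs over these distances.

Let $a$ be the right endpoint of the support of $K$. Since $K\ge0$, the right endpoint of the support of $A$ is $2a$. The support of the sum therefore ends at $2a/d_{\min}$. This identifies the smallest distance. Subtracting its term and repeating identifies all the distances.

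The largest distance is the range $X_q-X_p$ of some subsample. By linear independence, the pairs of distances which add up to it are exactly $\{X_i-X_p,\ X_q-X_i\}$, where $X_i$ is another point of that subsample. If $N>2$, choose a member $d_1$ of one pair. After a reflection if necessary, $d_1=X_i-X_p$.

Consider any other pair $\{X_l-X_p,\ X_q-X_l\}$. Its first member differs from $d_1$ by one of the distances. Its second does not, because $X_p+X_q-X_i-X_l$ involves four observations. So every point of the subsample is located relative to $X_p$. Delete the distances of this subsample and repeat. All these steps are measurable. ∎

**Preliminaries.** For $f\in\mathcal F(0)$, $\int|\varphi|\le C$, so $f\le C$. Also
$$|\varphi(t)|^2=E\cos t(X_1-X_2)\ge1-B^{1/3}t^2 .$$
The following bounds are used repeatedly. The first is for $g\ge0$, and the second follows from Plancherel's identity.

$$(A.1)\qquad \int g|\varphi|^2\le B\sup_t\frac{g(t)}{(1+t^2)^s},\qquad E\Big|\int g(t)e^{\mathrm itX}dt\Big|^2\le C\int|g|^2 .$$

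By Hoeffding's formula, a U-statistic of degree two in $N$ variables has variance at most $4z_1/N+4z_2/N^2$. Here $z_2$ is the second moment of the kernel, and $z_1$ is that of its conditional mean given one variable.

Let $\kappa$ be the characteristic function of $K$, and put
$$L(x)=\frac{-2\kappa'(x)\{1-\kappa(x)\}}{\mu^2x^3},\qquad \Theta_f(h)=\pi^{-1}\int_0^\infty t^4L(th)|\varphi(t)|^2dt .$$
The functions $L$ and $L'$ are bounded, and $L(x)=1-L_2x^2+O(x^4)$ for a constant $L_2$.

**Lemma:** There is an interval $I_n=[c_1n^{-1/5},C_1n^{-1/5}]$ such that, uniformly over $\mathcal F(0)$, minimizers of MISE exist, lie in $I_n$, and satisfy

$$(A.2)\qquad \frac{R}{\mu^2nh^5}=\Theta_f(h)+O(n^{-3/5}).$$

*Proof.* By Parseval's identity,
$$MISE(h)=\frac R{nh}+\pi^{-1}\int_0^\infty\big[\{1-\kappa(th)\}^2-n^{-1}\kappa(th)^2\big]|\varphi(t)|^2dt .$$
We have $c\min(1,x^2)\le1-\kappa(x)\le\mu x^2/2$, and $|\varphi|^2\ge1/2$ on a fixed neighbourhood of zero. Hence $MISE(n^{-1/5})\le Cn^{-4/5}$, while
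$$MISE(h)\ge R/(nh)+c\min(1,h^4)-C/n .$$
With continuity, this gives existence and localization. Now set the derivative equal to zero and divide by $\mu^2h^3$. Since $|\kappa'(x)|\le\mu|x|$, the term containing $n^{-1}\kappa^2$ contributes $O(n^{-1}h^{-2})$. ∎

Finally, (3.1) gives $n\le k^{4s+1}\le2n^2$. So $k^{2s}\le2n$, and $k=o(n^{1/5})$ because $s>9/4$.

**Proof of the upper bounds in Theorem 2:**

*Step 1: pairs within subsamples.* For the kernel in (2.2), (A.1) gives $z_1\le C\int_0^yt^{4p}|\varphi|^2$ and $z_2\le Cy^{4p+1}$. Thus for $y\ge1$ and $p=2,3$,

$$(A.3)\qquad \mathrm{Var}\,\hat\theta_p(y)\le C\Big\{\frac{1+y^{4p-2s}}n+\frac{y^{4p+1}}{nN}\Big\}.$$

When $p=2$ and $y\le k$, the first term is at most $Cr^2$. Also $\theta_2(y,\infty)\le By^{4-2s}$.

Put $G=m\rho^4e^{-k^2/N}$, so that $k^{4s+1}=nN(1+G)$. If $G\le1$, which includes the case $\delta=0$, then $\hat\theta=\hat\theta_2(k)$ satisfies

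$$(A.4)\qquad E(\hat\theta-\theta)^2\le Cr^2 .$$

Steps 2 and 3 obtain (A.4) when $G>1$.

*Step 2: pairs across subsamples.* Let $G>1$. Then $m\ge2$, $m\rho^2\ge1$ and $k^2<N\log m$. In particular $N\to\infty$ and $k/M\to0$. So there is a constant $D\ge1$ such that for $t\le k$,
$$w(t)\ge(1-B^{1/3}t^2/M^2)^M\ge w_0(t):=\exp\{-D^2t^2/(4N)\}.$$
Take $k'=k/D$ and $\ell=\min\{k',(nNr^2)^{1/9}\}$. Then $\mathrm{Var}\,\hat\theta_2(\ell)\le Cr^2$ and $\theta_2(k',\infty)\le Cr$. It remains to estimate $\tau=\theta_2(\ell,k')$, and we may assume $\ell<k'$.

Let $\hat\tau$ be (2.4), truncated to the interval $[0,B\ell^{4-2s}]$, which contains $\tau$. If $\hat\Lambda=0$, put $\hat\tau=0$. Set $\hat\theta=\hat\theta_2(\ell)+\hat\tau$. With $\Omega(t)=t^4/w_0(t)$ and integrals over $[\ell,k']$, define
$$a_1=\Big(\int\Omega|\varphi|^2\Big)^2,\qquad a_2=\int\Omega^2|\varphi|^2,\qquad a_3=\int\Omega^2 .$$
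We claim that

$$(A.5)\qquad E(\hat\tau-\tau)^2\le C\Big\{\frac{a_1+\ell^{8-4s}}{m\rho^4}+\frac{a_2}{n\rho^2}+\frac{a_3}{n^2\rho^4}\Big\}.$$

Condition on the primed variables, which are independent of $U$ and $V$. The weight $v(t)=\pi^{-1}t^4/\max(\hat w,w_0)$ is then fixed and at most $\Omega$. Both $U^*=\int vU$ and $V^*=\lambda^{-2}\int vV$ are U-statistics in the $m$ subsamples, with kernel $\int vF_jF_l$. Here $F_j$ is $\nu_j$ times the real or imaginary part of $\Phi_j$, with $\nu_j=1$ or $T_j/\lambda$ respectively. The moment assumptions give $\mathrm{Var}\,T_j\le C$ and $\lambda^2\ge c\rho^2$, so $E\nu_j^2\le C\rho^{-2}$.

Write $F_j=F_j^0+F_j^1$, where $F_j^0=E(F_j\mid Y_j,T_j)$. Then $|EF_j|\le|\varphi|$ and $|F_j^0|\le|\nu_j||\varphi|$. For any fixed real $g$, using (A.1) for the second bound,
$$E\{F_j^1(t)^2\mid Y_j,T_j\}\le\frac{\nu_j^2}M,\qquad E\Big\{\Big(\int gF_j^1\Big)^2\Bigm|Y_j,T_j\Big\}\le\frac{C\nu_j^2}M\int g^2 .$$
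Apply these to $\int vF_1\,EF_2$ and to the four terms of $\int v(F_1^0+F_1^1)(F_2^0+F_2^1)$. The result is
$$z_1\le C\rho^{-2}(a_1+a_2/M),\qquad z_2\le C\rho^{-4}(a_1+a_2/M+a_3/M^2).$$
Since $m\rho^2\ge1$, the conditional variances of $U^*$ and $V^*$ are bounded by the right side of (A.5).

Their conditional means $\bar U,\bar V$ are nonnegative, and by (2.3), $\bar U+\bar V=\int vw|\varphi|^2\le a_1^{1/2}$. With $\gamma=\lambda^2/\hat\Lambda$, the error of (2.4) is
$$(U^*-\bar U)+\gamma(V^*-\bar V)+(\gamma-1)\bar V+\Big(\int vw|\varphi|^2-\tau\Big).$$
Now $\mathrm{Var}(\hat\Lambda/\lambda^2)\le C/(m\rho^4)$. The event $\hat\Lambda<\lambda^2/2$ therefore has probability at most $C/(m\rho^4)$, and by the truncation it contributes at most $C\ell^{8-4s}/(m\rho^4)$.

Off this event, $0<\gamma\le2$ and $|\gamma-1|\le2|\hat\Lambda/\lambda^2-1|$, which handles the first three terms. Since $w\ge w_0$, the fourth is at most $\int\Omega|\varphi|^2|\hat w-w|$ in absolute value. Its second moment is at most $a_1/m$, by Minkowski's inequality and $\mathrm{Var}\,\hat w(t)\le1/m$. This proves (A.5).

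*Step 3: evaluation of (A.5).* For $t\le k'$ we have $w_0(t)^{-2}\le e^{k^2/(2N)}$. Since $G>1$,

$$(A.6)\qquad \frac{e^{k^2/(2N)}}{n\rho^2}\le2k^{-2s-1/2}.$$

It follows that $a_3/(n^2\rho^4)\le Ck^{8-4s}$.

For any real $p$, the logarithm of $t^pw_0(t)^{-2}$ is convex in $\log t$, so its maximum over an interval is at an endpoint. Using the interval $[1,k']$, (A.1) and (A.6),
$$\frac{a_2}{n\rho^2}\le C\,\frac{1+k^{8-2s}e^{k^2/(2N)}}{n\rho^2}\le\frac C{n\rho^2}+Ck^{8-4s}.$$
If $s\le17/4$, then (A.6) gives $1/(n\rho^2)\le2k^{8-4s}$. If $\delta>0$ is fixed, then $\rho\ge\delta$ and $1/(n\rho^2)\le C/n$.

Next, $a_1+\ell^{8-4s}\le Ca_4$, where $a_4=\sup_{[\ell,k']}t^{8-4s}w_0(t)^{-2}$. Suppose $s\le17/4$. Since $\ell^9\ge nNk^{8-4s}\ge k^9/(2G)$,
$$\frac{a_4}{m\rho^4}\le\frac{\ell^{8-4s}}G\le k^{8-4s}\,\frac{(2G)^{(4s-8)/9}}G\le2k^{8-4s}.$$
Suppose instead that $s>17/4$ and $\rho\ge c$. Since $\ell\ge N^{1/9}$, the endpoints of $[N^{1/9},k']$ give
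$$\frac{a_4}{m\rho^4}\le\frac{CN^{(8-4s)/9}}m+\frac{Ck^{8-4s}}G\le Cr^2 .$$
This completes the proof of (A.4).

*Step 4: the bandwidth.* Let $h=h_{MISE}$ and $k_0=(nN)^{1/(4s+1)}\le k$. Then

$$(A.7)\qquad h^{2s-4}+h^2k_0^{6-2s}\le Cr .$$

For the first term, and for the second when $s\le3$, this follows from $hk\le C$. When $s>3$, the second term is $O(n^{-2/5-(2s-6)/(4s+1)})$. The number $2/5+(2s-6)/(4s+1)$ is at least $(4s-8)/(4s+1)$ if $s\le6$, and exceeds $1/2$ if $s>6$. Since $r$ is at least a constant times (3.3), (A.7) follows.

Use $L(x)=1-L_2x^2+O(x^4)$ for $t\le k_0$, and $|L(x)-1|\le C\min(1,x^2)$ for $t>k_0$. By (A.1) and (A.7), the two remainders in $\Theta_f(h)$ total at most
$$Ch^4(1+k_0^{8-2s})+C\sup_{t\ge k_0}t^{4-2s}\min(1,t^2h^2)\le Cr .$$
So the Lemma gives

$$(A.8)\qquad \frac R{\mu^2nh^5}=\theta-L_2h^2\theta_3(0,k_0)+O(r).$$

Let $\tilde\theta_3$ be $\hat\theta_3(k_0)$ truncated to $[0,B(1+k_0^{6-2s})]$, an interval containing $\theta_3(0,k_0)$. By (A.3) and (A.7),
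$$h^4E\{\tilde\theta_3-\theta_3(0,k_0)\}^2\le Ch^4(n^{-1}+k_0^{12-4s})\le Cr^2 .$$
Let $\Pi(y)$ be the point of $I_n$ nearest to $\{R/(\mu^2ny)\}^{1/5}$, or the right endpoint if $y\le0$. The Lipschitz constant of $\Pi$ is $O(n^{-1/5})$. Since $n^{-2/5}\tilde\theta_3\to0$ uniformly, the map $x\mapsto\Pi(\hat\theta-L_2x^2\tilde\theta_3)$ is a contraction of $I_n$ with constant $1/2$. Let $\hat h$ be its fixed point. By (A.8),
$$|\hat h-h|\le\tfrac12|\hat h-h|+Cn^{-1/5}\big\{|\hat\theta-\theta|+h^2|\tilde\theta_3-\theta_3(0,k_0)|+r\big\}.$$
Hence $E(\hat h/h-1)^2\le Cr^2$.

The selector $\hat h$ is invariant. Average it over all relabellings of the subsamples and of the observations within them. By convexity the risk does not increase, and by Theorem 1 the average is a function of $CV^*$. ∎

**Proof of the lower bound in Theorem 2:** We may assume $\delta\ge1/n$. For smaller $\delta$ the class is larger, and $k^{4s+1}$ stays in $[nN,nN+1]$.

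Let $X=Z+W$, with $Z$ and $W$ independent, $W=\pm1$ and $EW=\delta$. The third central moment of $W$ has absolute value $2\delta(1-\delta^2)\ge3\delta/2$. Let $f_0$ be the density of $X$ when $Z$ has the standard normal density $p_0$.

*Step 1: reduction to testing.* Suppose $f\in\mathcal F(\delta)$ satisfies $\Theta_f-\Theta_{f_0}\ge\Delta$ on $I_n$, where $\Delta\ge cn^{-1/2}$. The function $R/(\mu^2nh^5)-\Theta_{f_0}(h)$ has Lipschitz constant $O(n^{1/5})$ on $I_n$. By (A.2), its values at the optimal bandwidths of $f$ and $f_0$ differ by at least $\Delta/2$. So these bandwidths differ by at least $c\Delta n^{-1/5}$.

Suppose also that a mixture over such $f$ gives the scores a law with $\chi^2$ divergence at most 1 from their law under $f_0$. The two error probabilities of any test then sum to at least $1/2$. Apply this to the test which rejects when $\hat h$ is farther from the optimal bandwidth of $f_0$ than half the above separation. It follows that $\mathcal R(\delta)\ge c\Delta$.

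First take $Z\sim N(0,1-n^{-1/2})$. This multiplies $|\varphi(t)|^2$ by $\exp(t^2n^{-1/2})$, so $\Delta=cn^{-1/2}$ is admissible. Even if all $Z_i$ and $W_i$ are observed, the divergence is $(1-1/n)^{-n/2}-1\le1$. Hence $\mathcal R(\delta)\ge cn^{-1/2}$, and from now on we may assume $k^{4-2s}\ge n^{-1/2}$.

*Step 2: the alternatives.* Let $J=\lceil k\rceil$, $\omega_j=2\pi(J+j)$ and $\epsilon=bJ^{-s}$, where $b\in(0,1]$ is a small constant. For $\xi\in\{-1,1\}^J$, give $Z$ the density $p_0(1+u)$, where
$$u(z)=\epsilon J^{-1/2}\sum_{j=1}^J\xi_j\sin\omega_jz=\sum_{\omega=\pm\omega_j}u_\omega e^{\mathrm i\omega z}.$$
This is a density because $u$ is odd and $|u|\le1$. The coefficients $u_\omega$ are purely imaginary, with modulus $\epsilon J^{-1/2}/2$. The Fourier transform of $p_0u$ is $g_u(t)=\sum u_\omega e^{-(t+\omega)^2/2}$, so the resulting density $f_u$ of $X$ has
$$|\varphi(t)|^2=\{e^{-t^2}+|g_u(t)|^2\}(\cos^2t+\delta^2\sin^2t).$$

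By Cauchy–Schwarz, $|g_u(t)|^2\le C\epsilon^2J^{-1}\sum e^{-(t+\omega)^2/2}$. Hence $\int(1+t^2)^p|g_u|^2\le C\epsilon^2J^{2p}$ for $p=3$ and $p=s$. The sixth moment of $Z$ is bounded, and its third central moment is $O(e^{-J^2})=o(1/n)$. Therefore $f_u\in\mathcal F(\delta)$ when $B$ is large enough.

On each interval $|t-\omega_j|\le1/2$, one term of $g_u$ is more than twice the sum of the moduli of the others. There $|g_u(t)|^2\cos^2t\ge c\epsilon^2/J$. Since $J=o(n^{1/5})$, on $I_n$ we get

$$(A.9)\qquad \Theta_{f_u}(h)-\Theta_{f_0}(h)\ge c\epsilon^2J^4-Ch^2\epsilon^2J^6\ge cb^2k^{4-2s}.$$

It remains to bound the divergence when $\xi$ is uniformly distributed.

*Step 3: the lost orientation.* For each subsample draw an independent fair sign $\sigma$. Reveal the vectors $(\sigma W_i)$ and $(\sigma(Z_i-\bar Z))$, where $\bar Z$ is the subsample mean. They determine the score, so it suffices to bound the divergence for these data.

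Let $\Lambda_u$ be the likelihood ratio of the residuals $(Z_i-\bar Z)$ under $p_0(1+u)$ against $p_0$. Put $\Gamma(u,v)=E_0\Lambda_u\Lambda_v$. Since $u$ is odd, $\sigma Z_i$ has density $p_0(1+\sigma u)$ given $\sigma$. The likelihood ratio of the revealed data from one subsample is thus
$$\tfrac12(1+\bar\sigma)\Lambda_u+\tfrac12(1-\bar\sigma)\Lambda_{-u},\qquad \bar\sigma=E\{\sigma\mid(\sigma W_i)\}=\tanh\Big(\mathrm{artanh}(\delta)\sum_i\sigma W_i\Big).$$
Under $f_0$, $\bar\sigma$ is independent of the revealed residuals, and
$$\beta:=E\bar\sigma^2\le\min\{1,\ 4\delta^2(N+N^2\delta^2)\}\le8\rho^2 .$$
Let $v$ be built like $u$ from an independent sign vector $\eta$. As $\Gamma(-u,-v)=\Gamma(u,v)$, the divergence of the mixture satisfies

$$(A.10)\qquad 1+\chi^2=E_{\xi,\eta}H^m,\qquad H=\tfrac12(1+\beta)\Gamma(u,v)+\tfrac12(1-\beta)\Gamma(u,-v)\ge0 .$$

We will use the following fact. Suppose complex numbers $q(\omega,\omega')$ satisfy $|q(\omega,\omega')|\le e^{-(\omega+\omega'+y)^2/4}$ for some real $y$. Then, with an absolute constant $C$,

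$$(A.11)\qquad Q=\epsilon^{-2}J^{1/2}\sum_{\omega,\omega'\ne0}q(\omega,\omega')u_\omega v_{\omega'}\quad\text{satisfies}\quad E_{\xi,\eta}\exp(|Q|^2/C)\le2 .$$

Indeed $Q=J^{-1/2}\xi^TP\eta$ for a matrix $P$ with bounded absolute row and column sums, so $\|P\eta\|^2\le CJ$. Hoeffding's inequality, applied given $\eta$ to the real and imaginary parts, proves (A.11).

*Step 4: the lost location.* Under $p_0$ the mean is independent of the residuals. Let $Z_i'=Z_i-\bar Z+\bar Z'$, where $\bar Z'$ is an independent copy of $\bar Z$. Then
$$\Gamma(u,v)=E_0\prod_{i=1}^N\{1+u(Z_i)\}\{1+v(Z_i')\}.$$
For real vectors $(t_i)$ and $(t_i')$ with sums $a$ and $a'$,
$$E_0\exp\Big\{\mathrm i\sum_i(t_iZ_i+t_i'Z_i')\Big\}=\exp\Big\{-\tfrac12\sum_i(t_i+t_i')^2+aa'/N\Big\}.$$
If $\zeta,\zeta'$ are independent normal variables with mean zero and variance $1/(2N)$, then
$$e^{aa'/N}=E\exp\{-(a+a')\zeta+\mathrm i(a'-a)\zeta'\}.$$
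Expand the product in exponentials and use these two formulas. Given $\zeta,\zeta'$, the expansion factors over the observations. With the convention $u_0=v_0=1$, this yields

$$(A.12)\qquad \Gamma(u,v)=E(1+x)^N,\qquad x=\sum_{(\omega,\omega')\ne(0,0)}u_\omega v_{\omega'}\,e^{-(\omega+\omega')^2/2-(\omega+\omega')\zeta+\mathrm i(\omega'-\omega)\zeta'} .$$

Here and below $E$ integrates over $\zeta,\zeta'$ only.

In $Ex$, the terms with $\omega=0$ or $\omega'=0$ cancel because $u$ and $v$ are odd. The others have exponent
$$-\frac{(\omega+\omega')^2}2+\frac{\omega\omega'}N=-\Big(1-\frac1N\Big)\frac{(\omega+\omega')^2}2-\frac{\omega^2+\omega'^2}{2N}\le-\frac{(\omega+\omega')^2}4-\frac{J^2}N .$$
Thus $Ex=\epsilon^2J^{-1/2}e^{-J^2/N}Q_0$, with $Q_0$ as in (A.11). It changes sign with $v$, so the linear terms contribute $\beta N\,Ex$ to $H$.

For the remainder, complete the square in (A.12). This gives $|x|\le e^{\zeta^2/2}y$, where $y=y_1+y_2$ and
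$$y_1=\epsilon J^{-1/2}\sum_{\omega\ne0}e^{-(\omega+\zeta)^2/2},\qquad y_2=\epsilon^2J^{-1/2}|Q_{\zeta,\zeta'}| .$$
For each fixed $\zeta,\zeta'$, the variable $Q_{\zeta,\zeta'}$ is of the form (A.11). Replacing $v$ by $-v$ leaves $y$ unchanged, and $y\le C\epsilon\le1$ always. By Taylor's theorem,
$$|(1+x)^N-1-Nx|\le\tfrac12N^2|x|^2(1+|x|)^{N-2}\le\tfrac12e^{N\zeta^2/2}(Ny)^2e^{Ny}.$$
Multiplying the density of $\zeta$ by $e^{N\zeta^2/2}$ gives $\sqrt2$ times the normal density with variance $1/N$. Let $\tilde E$ denote expectation with this variance for $\zeta$. The expected remainder is then at most $\tilde E\{(Ny)^2e^{Ny}\}$.

The event $|\zeta|>J$ contributes at most $2N^2e^{N-NJ^2/2}\le Ce^{-J^2/2}$. On its complement $Ny_1\le e^{-J^2}$, because $|\omega+\zeta|\ge5J$ and $N\le J^{4s+1}$. Writing $z=Ny_2$, we obtain
$$H\le1+\beta N|Ex|+Ce^{-J^2/2}+C\tilde E(z^2e^z).$$
There is a constant $C'$ with $1+Cz^2e^z\le e^{C'z^2}$ for all $z\ge0$. Since $me^{-J^2/2}\to0$, Jensen's inequality gives
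$$H^m\le\{1+o(1)\}\,\tilde E\exp\{\beta n|Ex|+C'mz^2\}.$$

The two terms of (3.1) now control the two exponents. As $J\ge k$,
$$mz^2=\frac{b^4nN}{J^{4s+1}}|Q_{\zeta,\zeta'}|^2\le b^4|Q_{\zeta,\zeta'}|^2,\qquad \beta n|Ex|\le\frac{8b^2n\rho^2e^{-J^2/N}}{J^{2s+1/2}}|Q_0|\le8b^2|Q_0| .$$
By (A.10), (A.11), Fubini's theorem and Cauchy–Schwarz, $\chi^2\le1$ when $b$ is a small enough constant. Step 1 and (A.9) give $\mathcal R(\delta)\ge ck^{4-2s}$. ∎

**Proof of Theorem 3:** Define $k$ with $\rho=1$. For the upper bound, put $T_j=T_j'=T_j''=1$, so that $\lambda=\hat\Lambda=1$. The selector then depends only on the residuals. The proof above applies for every $s>9/4$, since $\rho=1$.

For the lower bound, reveal the signs $\sigma$ as well. The revealed data determine the residuals, and (A.10) holds with $\beta=1$. The rest of the proof is unchanged. ∎

**Proof of (3.3):** The upper bound is Theorem 2 with $m=1$ and $\delta=0$. For the lower bound, use Steps 1 and 2 of the lower bound proof with $k=n^{2/(4s+1)}$, and reveal all $Z_i$ and $W_i$. Then
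$$1+\chi^2=E_{\xi,\eta}\Big(1+\int p_0uv\Big)^n\le E_{\xi,\eta}\exp(b^2|Q|),$$
with $Q$ as in (A.11). This is at most 2 for small $b$. ∎
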